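# ON THE MAXIMUM LIKELIHOOD ESTIMATE OF A BOUNDED ISOTONE DENSITY IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Robertson [12] constructed the maximum likelihood estimate of a density which is isotone with respect to a partial ordering. He proved it consistent for bounded densities on the unit square, using a uniform law of large numbers for differences of upper sets. The construction applies to the unit cube of any dimension $d$. We determine how far consistency extends when $d$ is allowed to grow, and we identify what the estimate approaches when consistency fails.

Let $\Omega=[0,1)^d$ be ordered coordinatewise and let $\mu$ be Lebesgue measure. Let $\mathcal L$ be the $\sigma$-lattice of Borel upper sets and put $L(\omega)=\{\omega':\omega'\ge\omega\}$. For a fixed $B\ge1$, let $\mathcal F_B$ be the class of $\mathcal L$-measurable densities bounded by $B$. The observations $\omega_1,\dots,\omega_n$ are independent, with density $f\in\mathcal F_B$ and law $P$, and $P_n$ is their empirical measure. The estimate $\hat f_n$ maximizes the likelihood among all $\mathcal L$-measurable densities. We write $\|\cdot\|$ for the $L_1(\mu)$ norm and $\Phi$ for the standard normal distribution function.

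The results are expressed in terms of

$$a=(2\pi d/e)^{1/2}\,n^{-1/d},\qquad \tau(s)=2\Phi(s/2)-1,$$

$$Z(\omega)=d^{-1/2}\sum_{j=1}^d\Phi^{-1}(\omega^{(j)}),\qquad g_s=\exp(sZ-s^2/2).$$

A fixed value of $a$ corresponds to $n=(2\pi d/(ea^2))^{d/2}$ observations. All limits are taken as $d\to\infty$, unless another limit is indicated.

In Section 4 we show that, for *every* sequence of densities in $\mathcal F_B$,

$$E\|\hat f_n-f\|\to0\quad\text{if and only if}\quad n^{2/d}/d\to\infty .$$

If $n^{2/d}/d\to0$, the risk tends to 2, its largest possible value. Two examples describe the transition.

EXAMPLE 1.1. Let $f=1$. As long as $a$ is bounded, $E\|\hat f_n-g_a\|=o(a)$. The estimate therefore reports a nonrandom exponential trend in the sum of the normal scores. Its risk is $(2+o(1))\tau(a)$, uniformly in all $n\ge1$.

EXAMPLE 1.2. Let $f$ be a fixed bounded isotone density of the first $r$ coordinates, such as the bivariate density in [12], and let $a\to\alpha\in(0,\infty)$. Then $E\|\hat f_n-fg_a\|\to0$. The risk tends to $2\tau(\alpha)$, whatever $f$ may be.

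This failure is a property of the method. In Section 6 we check, by adapting an argument from learning theory, that a series estimate is consistent uniformly over $\mathcal F_B$ as soon as $\log n/(d^{1/2}\log d)\to\infty$. For instance, with $n=2^d$ its risk tends to 0, while that of $\hat f_n$ tends to 2 throughout $\mathcal F_B$.

Earlier work on the solid cube treats $d$ as fixed. Biau and Devroye [1] found the minimax $L_1$ rate $n^{-1/(d+2)}$. Gao and Wellner [5] gave upper bounds for maximum likelihood, and Han, Wang, Chatterjee and Samworth [7] studied the regression analogue. Wright [15] studied the discrepancy

$$D_n=\sup_{L\in\mathcal L}|P_n(L)-P(L)|.$$

For $f=1$ and $d\ge3$ its order is $n^{-1/d}$, with constants depending on $d$; see Han [6]. Such bounds do not locate the transition. Rubinfeld and Vasilyan [13] let $d$ grow, but they work on $\{0,1\}^d$ and use a different estimate.

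The closest result known to us concerns the size $W_n$ of the largest antichain in a uniform sample, a quantity introduced by Winkler [14]. Brightwell [3] showed that for fixed $d$ and large $n$ the ratio $EW_n/n^{1-1/d}$ lies between $\frac12d^{1/2}-C$ and $4d$. In Sections 3 and 5 we prove that, for $f=1$, both $ED_n$ and $EW_n/n$ equal $(1+o(1))\tau(a)$, uniformly in $n$. In particular, the constant in Brightwell's problem is asymptotic to $(d/e)^{1/2}$, which improves both of his bounds for large $d$.

Throughout, $o(\cdot)$ is uniform in $n$ and $f$ over the ranges stated, but may depend on fixed parameters such as $B$. The letter $C$ denotes an absolute constant unless other dependence is indicated.

**2. Maximizing functions and upper sets.** Replacing an isotone density $h$ by $\max_i h(\omega_i)I_{L(\omega_i)}$ preserves its values at the observations and does not increase its integral. Since $h(\omega_i)\le1/\mu(L(\omega_i))$, a maximizing function of this form exists by compactness. It is unique up to null sets, by strict concavity of the logarithm. We take this simple function for $\hat f_n$.

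The first lemma is a form of the characterizations in [12] and Polonik [11].

LEMMA 2.1. *For every $L\in\mathcal L$ we have $P_n(L)\le\int_L\hat f_n\,d\mu$, with equality when $L=[\hat f_n>t]$. Consequently, for $t\ge0$,*

$$\Psi_n(t):=\int(\hat f_n-t)_+\,d\mu=\max_{L\in\mathcal L}\{P_n(L)-t\mu(L)\},\tag{2.1}$$

*and the maximum is attained at $[\hat f_n>t]$.*

PROOF. By scaling, $\hat f_n$ maximizes $\int\log h\,dP_n-\int h\,d\mu$ over all nonnegative integrable isotone $h$. Let $v>0$ be a value of $\hat f_n$ and let $S_v=[\hat f_n=v]$. For small $\epsilon>0$, both $\hat f_n+\epsilon I_{L\cap S_v}$ and $\hat f_n-\epsilon I_{S_v}$ are nonnegative and isotone. Differentiation at $\epsilon=0$ gives $P_n(L\cap S_v)\le v\mu(L\cap S_v)$, with equality for $L=\Omega$. No observation lies in $[\hat f_n=0]$, so summation over $v$ proves the lemma.

LEMMA 2.2. *Let $g\ge0$ be integrable, and put $\Psi(t)=\int(g-t)_+d\mu$ and $\eta=\sup_{L\in\mathcal L}\{P_n(L)-\int_Lg\,d\mu\}$. Then, for $t\ge0$,*

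$$\Psi_n(t)+\int_{[\hat f_n>t]\,\triangle\,[g>t]}|g-t|\,d\mu\le\Psi(t)+\eta .\tag{2.2}$$

PROOF. By Lemma 2.1, $\Psi_n(t)\le\int_{[\hat f_n>t]}(g-t)\,d\mu+\eta$. This last integral equals $\Psi(t)$ minus the integral in (2.2).

Partition $\Omega$ into $m^d$ congruent half-open cubes. For $L\in\mathcal L$, let $L^-$ be the union of the cubes contained in $L$, and let $L^+$ be the union of those meeting $L$. The following standard facts extend Lemma 4.1 of [12].

LEMMA 2.3. *Let $d\ge2$. The sets $L^-$ and $L^+$ belong to $\mathcal L$, and $\mu(L^+-L^-)\le d/m$. At most $4^{m^{d-1}}$ members of $\mathcal L$ are unions of the cubes.*

PROOF. The first assertion follows by translating a cube along a coordinate axis. If a cube meets $L$, its successor in the direction $(1,\dots,1)$ lies in $L$. Hence each diagonal of cubes contributes at most one cube to $L^+-L^-$, and there are at most $dm^{d-1}$ diagonals. Finally, an upper union of cubes is determined by $m^{d-2}$ planar sections, each of which is one of at most $\binom{2m}{m}\le4^m$ staircases.

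We shall use Talagrand's inequality in the following form (Massart [10]). Let $\Gamma=\sup_h|\int h\,d(P_n-P)|$, where $h$ ranges over a countable class with $|h|\le1$ and $\int h^2dP\le v$. Then, for $t>0$,

$$\Pr\{\Gamma>2E\Gamma+C(vt/n)^{1/2}+Ct/n\}\le e^{-t}.$$

For $N$ such variables, a union bound and integration give

$$E\max_{j\le N}\Gamma_j\le2\max_{j\le N}E\Gamma_j+C\Big(\frac{v\log 2N}{n}\Big)^{1/2}+C\,\frac{\log2N}{n}.\tag{2.3}$$

If each class consists of one function, the first term can be absorbed in the second.

For a kernel $\kappa$, write $P\kappa(S)=\int\kappa(x,S)P(dx)$. Write $|\sigma|$ for the variation of a signed measure $\sigma$.

LEMMA 2.4. *Let $d\ge3$. Let $\kappa(x,\cdot)$ be a kernel of measures on $\Omega$ with total masses at most one, and suppose that $P\kappa\le K\mu$, where $K>0$. Put $\sigma=P_n\kappa-P\kappa$. Then*

$$E\sup_{L\in\mathcal L}|\sigma(L)|\le Cd\,(\theta+2^{-d/2})\,K^{1-1/d}n^{-1/d}$$

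*with $\theta=2$. If $\kappa(x,\cdot)\le M\mu$ for every $x$, one may instead take $\theta=(M/(Kn))^{1/2}$.*

PROOF. In both cases $E|\sigma|(S)\le\theta K\mu(S)$ for every Borel set $S$. In the first case this is the triangle inequality. In the second, the density of $\sigma$ has mean zero and variance at most $MK/n$ at almost every point.

Let $m=2^J$, and put

$$\rho=(Kdm^{d-2}/n)^{1/2}+m^{d-1}/n .$$

Let $L_j$ be the inner approximation to $L$ by cubes of side $2^{-j}$, with $L_{-1}=\emptyset$. Since $L_j$ determines $L_{j-1}$, there are at most $4^{2^{j(d-1)}}$ possible sets $L_j-L_{j-1}$. Each has measure at most $2d\,2^{-j}$. Apply (2.3) to the functions $\kappa(\cdot,L_j-L_{j-1})$, with $v=2Kd\,2^{-j}$, and sum over $0\le j\le J$. The terms increase geometrically because $d\ge3$, so

$$E\sup_L|\sigma(L^-)|\le C\rho.\tag{2.4}$$

Next, there are at most $16^{m^{d-1}}$ sets $S=L^+-L^-$. For each of them, $|\sigma|(S)$ is the supremum of $|\sigma(S\cap U)-\sigma(S-U)|$ over $U$ in a countable algebra generating the Borel sets. Thus (2.3) applies with $v=Kd/m$ and gives

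$$E\sup_L|\sigma|(L^+-L^-)\le2\theta Kd/m+C\rho.\tag{2.5}$$

Put $s=(Kn)^{1/d}$. If $s\ge2$, choose $m$ with $s/4<m\le s/2$. Then $\rho\le2d^{1/2}2^{-d/2}K/m$, and the result follows by adding (2.4) and (2.5). If $s<2$, use $E|\sigma|(\Omega)\le\theta K\le2\theta K/s$.

**3. The empirical measure of upper sets.** In Sections 3 and 4 we apply $\Phi^{-1}$ to each coordinate. Apart from a null set, this identifies $\Omega$ with $\mathbb R^d$ and preserves the ordering. The measure $\mu$ becomes the standard normal law, with Lebesgue density $\varphi$, and $Z(x)=d^{-1/2}\sum_jx_j$.

The measure $\nu_s$ with $\mu$-density $g_s$ is then the translate of $\mu$ by $sd^{-1/2}(1,\dots,1)$. Hence

$$\sup_S|\nu_s(S)-\nu_{s'}(S)|=\tfrac12\|g_s-g_{s'}\|=\tau(|s-s'|).$$

The function $\tau$ is concave on $[0,\infty)$, and $\tau(s)\le s/(2\pi)^{1/2}$.

The next two lemmas explain the role of $a$. Points reached by moving upward from an observation, with an increase in $Z$ of slightly less than $a$, form a negligible set. A random upward move which increases $Z$ by slightly more than $a$ smooths out the sample. The first lemma uses a simplex volume count familiar from random orders [2], [3], here made in normal coordinates.

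LEMMA 3.1. *Fix $0<\delta<1$ and put $b=e^{-\delta}a$. For an interval $I$, let*

$$V_I=\bigcup_{i:\,Z(\omega_i)\in I}\{y\ge\omega_i:\ Z(y)\in I,\ Z(y)-Z(\omega_i)\le b\}.$$

*Then $E\mu(V_I)=o(1)\,\mu[Z\in I]$, uniformly in $n$, $I$ and $f\in\mathcal F_B$.*

PROOF. Let $H=\{x:|x|^2-Z(x)^2\ge(1-\delta)d\}$. Under $\mu$, the variable $|x|^2-Z^2$ is independent of $Z$ and is chi-square with $d-1$ degrees of freedom. In particular $\mu(H^c)\to0$. On $H$ we have $\varphi\le(2\pi e)^{-d/2}e^{\delta d/2}$.

Each set in the union lies in a simplex of volume $(bd^{1/2})^d/d!\le(eb/d^{1/2})^d$. Its intersection with $H$ therefore has $\mu$-measure at most

$$\Big(\frac{b}{(2\pi d/e)^{1/2}}\Big)^de^{\delta d/2}=n^{-1}e^{-\delta d/2}.$$

The expected number of sets in the union is at most $nB\mu[Z\in I]$. Hence

$$E\mu(V_I)\le\{\mu(H^c)+Be^{-\delta d/2}\}\,\mu[Z\in I],$$

which proves the lemma.

For $I=(z-b,z]$, the set

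$$L_z=[Z>z]\cup V_I=[Z>z]\cup\bigcup_{i:\,Z(\omega_i)\in I}L(\omega_i)$$

belongs to $\mathcal L$. It contains every observation with $Z>z-b$. Thus

$$EP_n(L_z)\ge P[Z>z-b],\qquad E\mu(L_z)\le\mu[Z>z]+o(\min(1,a)).\tag{3.1}$$

Since $P(V_I)\le B\mu(V_I)$, we also have

$$E\sup_L\{P_n(L)-P(L)\}\ge\sup_zP[z-b<Z\le z]-o(\min(1,a)).\tag{3.2}$$

The second lemma truncates a kernel and then bounds a variance, as in the soft covering arguments of information theory [8]. Lemma 2.4 allows us to make the error small relative to $a$, however large $n$ is.

LEMMA 3.2. *Fix $A>0$ and $0<\delta\le1/5$, and suppose that $a\le A$. There is a random vector $Y$, with coordinates in $[0,C_{A,\delta}\,d^{-1/2}]$, having the following properties. If $P^*$ and $\mu^*$ are the convolutions of $P$ and $\mu$ with the law of $Y$, then, uniformly for $f\in\mathcal F_B$,*

$$E\sup_{L\in\mathcal L}\{P_n(L)-P^*(L)\}=o(a),\tag{3.3}$$

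$$\sup_S|\mu^*(S)-\nu_a(S)|\le(e^{6\delta}-1)a+o(a).\tag{3.4}$$

PROOF. Choose a density $q$ on an interval $[0,T]$, bounded away from zero and infinity there, with mean 1 and with $-\int q\log q>1-\delta$. A truncated and rescaled exponential density will do. Let $\xi_1,\dots,\xi_d$ be independent with density $q$, and put

$$c=e^{6\delta}a,\qquad Y=cd^{-1/2}(\xi_1,\dots,\xi_d).$$

Then $|Y|\le cT$.

We first prove (3.4). If $\xi,\xi'$ are independent with density $q$, a normal integral gives

$$\int\Big(\frac{d\mu^*}{d\nu_c}\Big)^2d\nu_c=\Big(E\exp\{c^2d^{-1}(\xi-1)(\xi'-1)\}\Big)^d\le1+C_{A,\delta}\,c^4/d .$$

The inequality holds because $(\xi-1)(\xi'-1)$ is bounded and has mean zero. Hence $\mu^*$ and $\nu_c$ differ by $o(a)$ in total variation. The measures $\nu_c$ and $\nu_a$ differ by at most $c-a$, and (3.4) follows.

To prove (3.3), let $\mathcal E$ be the event $\prod_jq(\xi_j)\le e^{-(1-\delta)d}$. By Hoeffding's inequality, $\epsilon=\Pr(\mathcal E^c)$ is exponentially small in $d$. Partition $\mathbb R^d$ into half-open lattice cubes of side $\delta$. Let $G$ be the union of those which meet the ball $|x|\le(1+\delta)d^{1/2}$. Gaussian concentration gives $\mu(G^c)\le e^{-\delta^2d/2}$. Define

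$$\kappa(x,S)=I_G(x)\Pr\{x+Y\in S,\ \mathcal E\},$$

$$u(x)=1-\kappa(x,\mathbb R^d)=\epsilon+(1-\epsilon)I_{G^c}(x).$$

Since $Y\ge0$, every $L\in\mathcal L$ satisfies

$$I_L(x)\le\kappa(x,L)+u(x)I_L(x)\le\Pr\{x+Y\in L\}.$$

Integrate the first inequality with respect to $P_n$ and the second with respect to $P$. This gives

$$P_n(L)-P^*(L)\le(P_n\kappa-P\kappa)(L)+\int_Lu\,d(P_n-P).\tag{3.5}$$

Consider the first term on the right. For large $d$, every measure $\kappa(x,\cdot)$ is carried by the ball $|y|\le(1+3\delta)d^{1/2}$. On this ball $\varphi(y)\ge(2\pi e)^{-d/2}e^{-4\delta d}$. The Lebesgue density of $\kappa(x,\cdot)$ is at most $(d^{1/2}/c)^de^{-(1-\delta)d}$. Hence $\kappa(x,\cdot)\le M\mu$, where

$$M=\Big(\frac{(2\pi d/e)^{1/2}}{c}\Big)^de^{5\delta d}=ne^{-\delta d}.$$

Moreover $\varphi(y-Y)/\varphi(y)\le e^{|y||Y|}$, so $P\kappa\le K\mu$ with $K=B\exp(2cTd^{1/2})$. Since $1\le K\le e^{o(d)}$, Lemma 2.4 gives

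$$E\sup_L|(P_n\kappa-P\kappa)(L)|\le Cd\,(e^{-\delta d/2}+2^{-d/2})Kn^{-1/d}=o(a).$$

Now consider the second term. Let $Q$ be a lattice cube. Increasing transformations of the coordinates carry $\mu(\cdot\mid Q)$ to Lebesgue measure on the unit cube. Apply Lemma 2.4 there, with $K=B\mu(Q)$, to the kernel which puts mass $I_Q(x)$ at $x$. We obtain

$$E\sup_L|(P_n-P)(L\cap Q)|\le CdB\,\mu(Q)^{1-1/d}n^{-1/d}.$$

The same bound holds with $Q=\mathbb R^d$. The expected supremum of the second term in (3.5) is therefore at most

$$CdBn^{-1/d}\Big\{\epsilon+\sum_{Q\subset G^c}\mu(Q)^{1-1/d}\Big\}.\tag{3.6}$$

Put $p_k=\Phi((k+1)\delta)-\Phi(k\delta)$. For $d\ge4$, the Schwarz inequality and the monotonicity of power means give

$$\sum_{Q\subset G^c}\mu(Q)^{1-1/d}\le\mu(G^c)^{1/2}\Big(\sum_kp_k^{1-2/d}\Big)^{d/2}\le e^{-\delta^2d/4}\Big(\sum_kp_k^{1/2}\Big)^2 .$$

The last series is finite and does not depend on $d$. Thus (3.6) is $o(a)$, and (3.3) follows.

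COROLLARY 3.1. *Fix $A>0$ and suppose that $a\le A$. For $f\in\mathcal F_B$,*

$$E\sup_L\{P_n(L)-P(L)\}\le B\tau(a)+o(a).\tag{3.7}$$

*For $f=1$,*

$$E\sup_L\{P_n(L)-\nu_a(L)\}=o(a).\tag{3.8}$$

PROOF. Let $X$ have law $\mu$ and be independent of $Y$. Then

$$P^*(L)-P(L)=E\{f(X);\,X\notin L,\ X+Y\in L\}\le B\{\mu^*(L)-\mu(L)\}.$$

Both assertions follow from Lemma 3.2 on letting first $d\to\infty$ and then $\delta\to0$.

THEOREM 3.1. *If $f=1$, then*

$$\lim_{d\to\infty}\ \sup_{n\ge1}\ E\,\big|D_n/\tau(a)-1\big|=0 .$$

PROOF. Take $z=b/2$ in (3.2). By concavity, $\tau(b)\ge e^{-\delta}\tau(a)$ and $\tau(a)\ge\tau(1)\min(1,a)$. Since $\delta$ is arbitrary,

$$E\sup_L\{P_n(L)-\mu(L)\}\ge(1-o(1))\,\tau(a)\tag{3.9}$$

uniformly in $n$. It remains to show that $E(D_n-\tau(a))_+=o(\tau(a))$.

For $a\le A$, (3.8) shows that $\sup_L(P_n-\mu)(L)$ exceeds $\tau(a)$ by at most a nonnegative variable of mean $o(a)$. The same holds for $\sup_L(\mu-P_n)(L)$, by taking complements and reflecting in the origin. For $a>A$ we have $D_n/\tau(a)\le1/\tau(A)$. Letting $A\to\infty$ completes the proof.

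**4. Consistency.** We begin with bounds which hold at every bounded isotone density.

THEOREM 4.1. *For each $B\ge1$ there is a $d_0$ such that, for all $d\ge d_0$, $n\ge1$ and $f\in\mathcal F_B$,*

$$\frac{\min(1,a)}{7B^{1/2}}\le E\|\hat f_n-f\|\le2Ba^{1/2}.$$

*Moreover, if $d\to\infty$ and $a\to\infty$, then $\inf_{f\in\mathcal F_B}E\|\hat f_n-f\|\to2$.*

PROOF. By Lemma 2.1,

$$\|\hat f_n-f\|\ge2\sup_L\{P_n(L)-P(L)\}.\tag{4.1}$$

Use (3.2) with $\delta=1/2$, so that $b\ge a/2$. Since $\int Z^2dP\le B$, we have $P[|Z|<(2B)^{1/2}]\ge1/2$. This range of $Z$ can be covered by at most $1+2(2B)^{1/2}/b$ intervals of length $b$. One of them, say $I$, satisfies

$$2P[Z\in I]\ge\frac{\min(1,a)}{1+4(2B)^{1/2}}.$$

Since $1+4\sqrt2<7$, the lower bound holds for large $d$. If $a\to\infty$, use instead $P[-b/2<Z\le b/2]\ge1-4B/b^2$ to obtain the last assertion.

The upper bound is trivial for $a\ge1$. For $a<1$, apply Lemma 2.2 with $g=f$. Taking $L=[f>t]$ in (2.1) shows that $E\Psi_n(t)\ge\Psi(t)$. By (3.7), $E\eta\le Ba/2$ for large $d$. Hence

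$$E\int_{[\hat f_n\le t<f]}(f-t)\,d\mu\le Ba/2 .$$

Integration over $0<t<B$ gives $E\int(f-\hat f_n)_+^2d\mu\le B^2a$. Since $\|\hat f_n-f\|=2\int(f-\hat f_n)_+d\mu$, the Schwarz inequality finishes the proof.

COROLLARY 4.1. *Fix $B$, let $d\to\infty$, and let $n$ and $f\in\mathcal F_B$ depend on $d$ in any way. Then $E\|\hat f_n-f\|\to0$ if and only if $n^{2/d}/d\to\infty$.*

For a general density we do not determine the order of the risk between $a$ and $a^{1/2}$ as $a\to0$. In the two examples of Section 1 we can describe the estimate itself.

THEOREM 4.2. *Let $f=1$. For each fixed $A$, uniformly over those $n$ for which $a\le A$,*

$$E\|\hat f_n-g_a\|=o(a).$$

*Furthermore $E\|\hat f_n-1\|=(2+o(1))\tau(a)$, uniformly in all $n\ge1$.*

PROOF. Apply Lemma 2.2 with $g=g_a$. By (3.8), $E\eta=o(a)$. Put $t_z=\exp(az-a^2/2)$. Then $[g>t_z]=[Z>z]$, and

$$\Psi(t_z)=\mu[Z>z-a]-t_z\,\mu[Z>z].$$

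Fix $R>0$. Taking $L=L_z$ in (2.1) and using (3.1), we find that

$$E\Psi_n(t_z)\ge\Psi(t_z)-(a-b)-o(a)$$

uniformly for $|z|\le R$. Here $a-b\le\delta a$, and $\delta$ is arbitrary. Writing $S_z=[\hat f_n>t_z]\,\triangle\,[Z>z]$, we conclude from (2.2) that

$$\sup_{|z|\le R}E\int_{S_z}|g-t_z|\,d\mu=o(a).$$

Fix $s>0$. On $[|Z-z|>s]$ we have $|g-t_z|\ge t_z(1-e^{-as})$, which is at least $a$ times a positive constant depending only on $A,R,s$. The complementary set has measure at most $s$. Since $s$ is arbitrary, $\sup_{|z|\le R}E\mu(S_z)\to0$.

For a function $h$, let $\bar h=\min(t_R,\max(t_{-R},h))$. We have $t_R-t_{-R}\le C_{A,R}\,a$, and hence

$$E\|\bar{\hat f}_n-\bar g\|=\int_{t_{-R}}^{t_R}E\mu\big([\hat f_n>t]\,\triangle\,[g>t]\big)\,dt=o(a).$$

It remains to remove the truncation. For any density $h$,

$$\|h-\bar h\|=\int(h-t_R)_+d\mu+\int(h-t_{-R})_+d\mu+t_{-R}-1 .$$

Thus (2.2) gives $\|\hat f_n-\bar{\hat f}_n\|\le\|g-\bar g\|+2\eta$. Also

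$$\|g-\bar g\|=a\int_R^\infty(t_z+t_{-z})\,\Phi(-z)\,dz\le2a\int_R^\infty e^{Az}\Phi(-z)\,dz .$$

Letting first $d\to\infty$ and then $R\to\infty$ proves the first assertion.

Since $\|g_a-1\|=2\tau(a)$, the second assertion follows for $a\le A$. For $a>A$, the risk lies between $(2-o(1))\tau(a)$ and 2, by (3.9) and (4.1). Now let $A\to\infty$.

THEOREM 4.3. *Let $f$ be a fixed bounded isotone density depending only on the first $r$ coordinates. If $d\to\infty$ and $a\to\alpha\in(0,\infty)$, then*

$$E\|\hat f_n-fg_a\|\to0\qquad\text{and}\qquad E\|\hat f_n-f\|\to2\tau(\alpha).$$

PROOF. Let $X$ have law $\mu$. The pair $(f(X),Z(X))$ converges in law to an independent pair $(F,N)$, where $EF=1$ and $N$ is standard normal. Put $g=fg_a$. The integrals $\int g^2d\mu$ are bounded, so

$$\int g\,d\mu\to1,\qquad \|g-f\|\to2\tau(\alpha).$$

It therefore suffices to show that $E\int(g-\hat f_n)_+d\mu\to0$.

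Since $f$ is a fixed bounded function of $r$ variables, continuity of translation gives

$$E|f(X+y)-f(X)|\to0\quad\text{as }\max_{j\le r}|y_j|\to0.\tag{4.2}$$

Consequently $P^*(L)=E\{f(X);X+Y\in L\}$ differs from $\int_Lf\,d\mu^*$ by $o(1)$, uniformly in $L$. Lemma 3.2, with $\delta$ arbitrary, now shows that the variable $\eta$ of Lemma 2.2 satisfies $E\eta\to0$.

Fix $t>0$ and take $b$ as in Lemma 3.1. Put $U=[g>t]$ and $U'=[e^{ab}g>t]$, and let

$$L=U\cup\bigcup_{\omega_i\in U'}L(\omega_i).$$

If $y\ge\omega_i\in U'$ and $Z(y)-Z(\omega_i)>b$, then $y\in U$, because $f$ is isotone. Hence $L-U\subset V_{\mathbb R}$. By (2.1) and Lemma 3.1,

$$E\Psi_n(t)\ge P(U')-t\mu(U)-o(1).$$

Since $\nu_a$ is a translate of $\mu$, (4.2) gives

$$\int_Ug\,d\mu=\int_Uf\,d\nu_a\to E\{F;\ F\exp(\alpha N+\alpha^2/2)>t\}.$$

On the other hand,

$$P(U')\to E\{F;\ F\exp(\alpha N-\alpha^2/2+e^{-\delta}\alpha^2)>t\}.$$

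The second limit tends to the first as $\delta\to0$. Thus $E\Psi_n(t)\ge\Psi(t)-o(1)$, and (2.2) gives

$$E\int_{[\hat f_n\le t<g]}(g-t)\,d\mu\to0 .$$

Integrate over $0<t<t_0$ and use bounded convergence. It follows that $E\int(\min(g,t_0)-\hat f_n)_+^2d\mu\to0$ for every $t_0$. Finally, $\int(g-t_0)_+d\mu\le t_0^{-1}\int g^2d\mu$, which is uniformly small for large $t_0$. This proves the theorem.

**5. On the largest antichain in the sample.** We return to the original coordinates. An antichain is a set of pairwise incomparable points, and $W_n$ is the largest size of an antichain among the observations.

THEOREM 5.1. *If $f=1$, then $EW_n=(1+o(1))\,n\tau(a)$ as $d\to\infty$, uniformly in $n\ge1$.*

PROOF. Let $I=(-b/2,b/2]$. The minimal points among the observations with $Z\in I$ form an antichain. The probability that $\omega_1$ has $Z\in I$ and lies above another such observation is at most $E\mu(V_I)$. By Lemma 3.1, $EW_n/n\ge(1-o(1))\tau(b)$. Letting $\delta\to0$ gives the lower bound.

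For the upper bound we may suppose that $a\le A$, as in Theorem 3.1. Then $n/d^4\to\infty$. Put $n_1=\lceil n/d^4\rceil$ and $n_2=n-n_1$. Let $P'$ and $P''$ be the empirical measures of the first $n_1$ and the last $n_2$ observations.

Choose a largest antichain $\Lambda$ by a rule which depends only on the unordered sample, and put

$$U=\bigcup_{\omega\in\Lambda}L(\omega),\qquad L=\bigcup_{i\le n_1,\ \omega_i\in U}L(\omega_i).$$

Then $P'(L)=P'(U)$. The points of $\Lambda$ are minimal in $U$, and the observations are almost surely distinct, so $P''(L)\le P''(U-\Lambda)$. By exchangeability,

$$EW_n/n=EP'(U)-EP''(U-\Lambda)\le E(P'-\mu)(L)+E(\mu-P'')(L).\tag{5.1}$$

Replacing $n$ by $n_1$ multiplies $a$ by a factor between 1 and $d^{4/d}$. By Theorem 3.1 and the concavity of $\tau$, the first term on the right is at most $(1+o(1))\tau(a)$.

For the second term, take a power of two $m$ with $n_1^{1/d}/2<m\le n_1^{1/d}$. By (2.4), applied with the identity kernel,

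$$E|(\mu-P'')(L^-)|\le C(d/m)(n_1/n_2)^{1/2}.\tag{5.2}$$

Let $N$ be the number of upper sets generated by subsets of the first $n_1$ observations. Such a set is determined by its inner and outer approximations, together with the list of those of the $n_1$ observations between the two which it contains. Lemma 2.3, and (2.5) applied to $P'$, therefore give

$$E\log2N\le Cm^{d-1}+n_1E\sup_{S\in\mathcal L}P'(S^+-S^-)\le Cdn_1/m .$$

Condition on the first $n_1$ observations and apply (2.3) to the at most $N$ possible sets $L-L^-$. Each has measure at most $d/m$. By Jensen's inequality, the bound (5.2) also holds with $L-L^-$ in place of $L^-$.

The second term in (5.1) is thus at most $Cd^{-1}n^{-1/d}=o(a)$, which completes the proof.

For fixed $d$, we have $\tau(a)\sim(d/e)^{1/2}n^{-1/d}$ as $n\to\infty$. The uniformity in Theorems 3.1, 4.2 and 5.1 therefore gives the following.

COROLLARY 5.1. *Let $f=1$. For fixed $d$, take the lower or upper limit as $n\to\infty$ of any of*

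$$n^{1/d}\,ED_n,\qquad \tfrac12\,n^{1/d}\,E\|\hat f_n-1\|,\qquad n^{1/d-1}\,EW_n .$$

*Each of these six limits is asymptotic to $(d/e)^{1/2}$ as $d\to\infty$.*

**6. On an estimate which needs fewer observations.** This section is included for comparison. The method is the low-degree expansion of Bshouty and Tamon [4] for monotone Boolean functions, combined with a passage to a grid as in Harms and Yoshida [9].

Let $d,n\ge2$. Choose a power of two $m$ with $d^2\le m<2d^2$, and put $k=\lfloor\log n/(8\log d)\rfloor$. Consider products of $d$ Walsh functions, one for each coordinate, taken from the first $m$ Walsh functions. Let $\mathcal W$ consist of the products having at most $k$ nonconstant factors. Define

$$\tilde f_n=\sum_{w\in\mathcal W}\Big(\int w\,dP_n\Big)w .$$

THEOREM 6.1. *For $d,n\ge2$ and every $f\in\mathcal F_B$,*

$$E\|\tilde f_n-f\|\le\frac Bd+n^{-1/4}+3B\Big(\frac{d^{1/2}\log d}{\log n}\Big)^{1/2}.$$

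PROOF. Let $f_m$ be obtained by averaging $f$ over the cubes of side $1/m$. Lemma 2.3, applied to the level sets of $f$, gives $\|f-f_m\|\le Bd/m\le B/d$.

The function $E\tilde f_n$ is the projection of $f_m$ on the span of $\mathcal W$. We have $|w|=1$ and $|\mathcal W|\le(dm)^k\le n^{1/2}$. Hence $E\int(\tilde f_n-E\tilde f_n)^2d\mu\le n^{-1/2}$.

If $h$ is nondecreasing on $[0,1)$ with values in $[0,B]$, then

$$\operatorname{Var}h\le\frac B2\iint|h(s)-h(t)|\,ds\,dt=B\int h(s)(2s-1)\,ds .$$

Apply this to $f$ in each coordinate, integrate over the other coordinates, and sum. Let $\ell(w)$ be the number of nonconstant factors in a Walsh product $w$. Parseval's identity for the complete Walsh system gives

$$\sum_w\ell(w)\Big(\int fw\,d\mu\Big)^2\le B\int f\sum_j(2\omega^{(j)}-1)\,d\mu\le B^{3/2}(d/3)^{1/2}.$$

Thus $\int(f_m-E\tilde f_n)^2d\mu\le B^{3/2}d^{1/2}/(k+1)$. The triangle and Schwarz inequalities now give the result.

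The function $\tilde f_n$ need not be a density. Replacing it by a nearly closest member of $\mathcal F_B$ at most doubles its error, apart from an arbitrarily small amount. Combining Theorems 4.1 and 6.1 gives our last statement.

COROLLARY 6.1. *Fix $B$ and let $d\to\infty$. If $\log n/(d^{1/2}\log d)\to\infty$ and $n^{2/d}/d\to0$, then*

$$\sup_{f\in\mathcal F_B}E\|\tilde f_n-f\|\to0,\qquad\inf_{f\in\mathcal F_B}E\|\hat f_n-f\|\to2 .$$
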